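# Adversarial Kernelized Bandits with Few Distinct Reward Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

For the $\nu$-Matérn kernel in dimension $d$, adversarial kernelized bandits have minimax regret $\tilde\Theta(T^{\frac{\nu+d}{2\nu+d}})$ over $T$ rounds. The known lower bound uses a new reward function in essentially every round. We ask how many distinct functions the adversary needs. Suppose that it picks each reward adaptively from a pool of $N$ functions, and that the learner sees neither the pool nor the choice. For every fixed $N\ge2$, we prove that the minimax regret is $\tilde\Theta(\sqrt T+T^{1-\nu/d})$, which is polynomially smaller for all $\nu$ and $d$. Our upper bound is polynomial in $N$, so the unrestricted rate requires polynomially many functions. For $\nu\le1$, we determine the worst-case regret over domains jointly in $N$ and $T$, up to logarithmic factors. The critical pool size is then $T^{\nu/(2\nu+d)}$.

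## 1 Introduction

In the kernelized bandit (KB) problem, a learner repeatedly evaluates unknown reward functions from a reproducing kernel Hilbert space (RKHS). In the adversarial version, the function may change arbitrarily between rounds. Iwazaki [1] and Zhang et al. [2] obtained regret $\tilde O(T^{\frac{\nu+d}{2\nu+d}})$ for the $\nu$-Matérn kernel, and Iwazaki proved a nearly matching lower bound.

Feedback in this model is exact, so the adversary must create all the noise itself. The lower bound of [1] does this with rewards $f+\eta_tk(0,\cdot)$, where $\eta_t$ is a clipped Gaussian variable. It draws on a continuum of functions. The simulations in the same paper instead let the adversary choose from a fixed finite set. Such a set is a natural model of a population with finitely many user types, or of a system with finitely many operating modes.

This contrast raises a question: *how does the regret depend on the number $N$ of distinct reward functions?* The case $N=1$ is noise-free optimization, and $N=T$ allows every fixed sequence of rewards. In between, the observations lie on $N$ unknown graphs that may cross or merge, and they carry no labels. To our knowledge, nothing better than the unrestricted bound has been published even for $N=2$.

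**Contributions.** Put $\bar N=\min\{N,T^{\nu/(2\nu+d)}\}$ and

$$\Phi(T,N)=\max\Big\{\sqrt T\,\bar N^{\frac d{2\nu}},\ \ T^{1-\frac\nu d}\,\bar N^{\frac{2\nu}d}\Big\}.\tag{1}$$

- In Sec. 3, we give an exponential-weight algorithm that reduces variance at each spatial scale by subtracting a quantized copy of the observation from the observation itself.
- In Sec. 4, we construct the quantizers. The resulting regret is $\tilde O(\mathrm{poly}(N)\,\Phi)$ for every $\nu$, and $\tilde O(\Phi)$ for $\nu\le1$. Both bounds hold on every compact domain in $[0,1]^d$, against adaptive adversaries.
- In Sec. 5, we prove the lower bound $\Omega(\sqrt T+T^{1-\nu/d})$ on the cube for $N\ge 2$, and $\Omega(\Phi)$ on a grid for $N\ge3$.

**Table 1.** Regret for the $\nu$-Matérn kernel. The last two lower bounds concern the worst-case domain, and the first two concern the cube. The constant $D$ is defined in Sec. 2.

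| Environment | Upper bound | Lower bound |
|---|---|---|
| Unrestricted [1, 2] | $\tilde O(T^{\frac{\nu+d}{2\nu+d}})$ | $\tilde\Omega(T^{\frac{\nu+d}{2\nu+d}})$ |
| Fixed $N\ge2$, any $\nu$ (**ours**) | $\tilde O(\sqrt T+T^{1-\nu/d})$ | $\Omega(\sqrt T+T^{1-\nu/d})$ |
| Any $N\ge2$, $\nu\le1$ (**ours**) | $\tilde O(\Phi)$ | $\Omega(\Phi)$ |
| Any $N\ge2$, $\nu>1$ (**ours**) | $\tilde O(N^{(D+1)/2}\Phi)$ | $\Omega(\Phi)$ |

### 1.1 Related works

Adversarial KB was studied in [3, 4] before the nearly optimal results of [1, 2]. With Gaussian observation noise, a single function already forces the unrestricted rate [5], and Ma and Scarlett [6] give a corresponding lower bound for general kernels. Without noise, a single function admits regret $\tilde O(1+T^{1-\nu/d})$ [7], and the matching hidden-bump argument goes back to Bull [8]. Noise-free algorithms interpolate their observations, which is no longer possible once two functions are mixed.

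If the pool were known, the problem would be an $N$-dimensional linear bandit. Unknown low-dimensional structure has been exploited under full information [9], and finitely many unknown types have been studied in dynamic pricing [10].

Several of our tools have earlier sources. Multiscale estimation comes from chaining in online learning [11]. Eldowa and Gaillard [12] obtain improved rates for Lipschitz losses from two queries per round, whereas our learner has one. Optimistic bonuses in exponential weights follow [13, 1, 2]. Recovering polynomials from unlabeled mixed samples is a form of list decoding [14, 15]. Our list quantizer uses Winnow-type weight doubling [16], barycentric spanners [17] and the sampling argument of [18].

## 2 Preliminaries

**Problem setting.** Let $\mathcal X\subset[0,1]^d$ be compact, and let $k$ be the Matérn kernel with smoothness $\nu>0$, lengthscale $\ell$ and $k(x,x)=1$. In round $t$, the environment picks $f_t$, and the learner picks $x_t\in\mathcal X$ and observes $y_t=f_t(x_t)$. The environment may use everything that happened in earlier rounds, but not the learner's random choices in round $t$. As in [1], the regret is

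$$\bar R_T=\sup_{x\in\mathcal X}\mathbb E\sum_{t=1}^T\big(f_t(x)-f_t(x_t)\big).$$

**Assumption 2.1 (Finite pool).** There are functions $g_1,\dots,g_N$ with RKHS norms $\|g_i\|_k\le1$, fixed before the first round, such that $f_t\in\{g_1,\dots,g_N\}$ for all $t$.

The learner knows $k$, $T$ and $N$, where $2\le N\le T$. We write $R_T^*(N,\mathcal X)$ for the minimax regret. Constants depend only on $(\nu,\ell,d)$, and $\tilde O$ also hides powers of $\log T$.

The rate (1) has a variational form, verified in Appendix A:

$$\Phi(T,N)=\max_{0<h\le1}\min\Big\{Th^\nu,\ \min\{1,Nh^\nu\}\sqrt{Th^{-d}}\Big\}.\tag{2}$$

The inner expression is the regret of a bandit with $h^{-d}$ arms, gaps at most $h^\nu$, and noise level $\min\{1,Nh^\nu\}$.

**Cells and local polynomials.** The dyadic cubes of side $2^{-j}$, with boundaries assigned consistently, split $\mathcal X$ into at most $2^{jd}$ *cells of level $j$*. Let $Q_j(x)$ be the one containing $x$. Let $\mathcal P$ be the space of polynomials of total degree at most $r=\lceil\nu\rceil-1$, and let $D=\dim\mathcal P=\binom{r+d}{d}$.

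**Lemma 2.2 (Standard Matérn estimates).** Fix a smooth $\varphi:\mathbb R^d\to[0,1]$, supported in the open ball of radius $1/2$, with $\varphi(0)=1$. There is a constant $C_0\ge1$ with the following properties.

1. If $\|f\|_k\le1$, then $|f|\le1$ and $|f(x)-f(x')|^2\le C_0\|x-x'\|^{\min\{\nu,1\}}$.
2. On each cell of level $j$, such an $f$ is within $\delta_j:=C_02^{-j\nu}\sqrt{j+1}$ of some $p\in\mathcal P$. Moreover, $|p|\le1+\delta_j$ on the whole dyadic cube.
3. $\|1\|_k\le C_0$, and $\|\varphi((\cdot-\theta)/h)\|_k\le C_0h^{-\nu}$ for all $\theta$ and all $0<h\le1$.

**Projection kernels.** Let $P$ be a fully supported distribution on a finite $\mathcal X$, and let $\Pi$ be an orthogonal projection in $L^2(P)$. Put $\Pi(z,x)=\sum_av_a(z)v_a(x)$, where $(v_a)$ is an orthonormal basis of its range. Then

$$\mathbb E_{x\sim P}[\Pi(z,x)v(x)]=(\Pi v)(z),\quad \mathbb E_{x\sim P}[\Pi(z,x)^2]=\Pi(z,z),\quad \mathbb E_{z\sim P}[\Pi(z,z)]=\operatorname{rank}\Pi.\tag{3}$$

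## 3 Exponential-weight algorithm with quantized baselines

In this section, $\mathcal X$ is finite and $|\mathcal X|\ge2$.

**Quantizers.** We want a baseline that is close to the observation and whose dependence on the action is low-dimensional. The baseline need not identify the function that was played.

**Definition 3.1.** An *$(A,M,W)$-quantizer* for a cell $Q$ is a possibly randomized online procedure. In round $t$ it receives the sampling distribution $P_t$. Before $x_t\sim P_t$ is drawn, it outputs a map $c_{t,Q}:Q\times\mathbb R\to\mathbb R$ and a linear space $V_{t,Q}$ of functions on $Q$. It then sees $(x_t,y_t)$. Under Assumption 2.1, and for any rule that chooses $P_t$ from the past, it must satisfy:

- (Q1) $|y-c_{t,Q}(x,y)|\le A$ whenever $|y|\le1$.
- (Q2) $V_{t,Q}\supset\mathcal P|_Q$ and $\dim V_{t,Q}\le M$.
- (Q3) $\mathbb E\sum_{t\le T}\rho_{t,Q}^2\le A^2W$, where
$$\rho_{t,Q}^2=\min_{v\in V_{t,Q}}\sum_{x\in Q}P_t(x)\big(c_{t,Q}(x,f_t(x))-v(x)\big)^2.$$

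The *trivial quantizer*, with $c=0$ and $V=\mathcal P|_Q$, has parameters $(1,D,0)$.

**Estimator.** Fix a depth $J$. Equip each cell of level $j<J$ with an $(A_j,M,W)$-quantizer, where $M\ge D$. For cells of level $J$, put $V_{t,Q}=\mathcal P|_Q$.

In round $t$, let $U_j$ consist of the functions whose restriction to each level-$j$ cell $Q$ lies in $\sum_{Q'}V_{t,Q'}|_Q$, where $Q'$ ranges over $Q$ and its ancestors. Then $U_0\subset\dots\subset U_J$, and $U_j$ has dimension at most $(j+1)M$ on each cell of level $j$. Let $\Pi_j$ be the orthogonal projection onto $U_j$ in $L^2(P_t)$. The differences $\Delta_j=\Pi_{j+1}-\Pi_j$ are also orthogonal projections. Define

$$\hat f_t(z)=\Pi_0(z,x_t)\,y_t+\sum_{j<J}\Delta_j(z,x_t)\big(y_t-c_{t,Q_j(x_t)}(x_t,y_t)\big),\tag{4}$$

$$s_t(z)=(J+1)\Big(\Pi_0(z,z)+\sum_{j<J}A_j^2\Delta_j(z,z)\Big),\qquad b_t(z)=4\eta s_t(z)+\delta_J\sqrt{P_t(Q_J(z))\,\Pi_J(z,z)}.\tag{5}$$

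**Algorithm 1 (Quantized Exp3).** Given a learning rate $\eta$, start with $P_1$ uniform. For $t=1,\dots,T$:

1. Pass $P_t$ to the quantizers and form $\Pi_0,\dots,\Pi_J$.
2. Draw $x_t\sim P_t$, observe $y_t$, and compute (4) and (5).
3. Set $u_t=\min\{\hat f_t+b_t,\,1/\eta\}$ and $P_{t+1}(z)\propto P_t(z)e^{\eta u_t(z)}$.
4. Pass $(x_t,y_t)$ to the quantizers.

**Regret upper bound.** Put

$$H=\log|\mathcal X|+JW,\qquad S=(J+1)^2M\Big(1+\sum_{j<J}A_j^22^{(j+1)d}\Big).$$

**Theorem 3.2 (General regret bound).** Under Assumption 2.1, Algorithm 1 with $\eta=\min\{1/8,\sqrt{H/(TS)}\}$ satisfies

$$\bar R_T\le16\sqrt{TSH}+4T\delta_J\sqrt{(J+1)M}.$$

**Proof overview.** The projection $\Delta_j$ annihilates $V_{t,Q}$. Subtracting the baseline therefore lowers the noise at level $j$ to $A_j$, while the resulting bias is governed by $\rho_{t,Q}$. This bias has mean zero under $P_t$. We pay for it only at the comparator, and hence in only $J$ cells. Appendix B gives the proof.

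## 4 Quantizers for a finite pool

Fix a cell $Q$ of level $j$, and write $\delta=\delta_j$. Both constructions raise an *alarm* when an observation conflicts with the current map. We bound $\rho_{t,Q}^2$ through the probability of an alarm, and show that alarms are few.

**Shift quantizer ($\nu\le1$).** Here $\mathcal P$ consists of the constants, and we take $V_{t,Q}=\mathcal P|_Q$. Draw $\kappa$ uniformly from $\{0,\dots,4N-1\}$. Let $c(x,y)$ be the largest element of $2\delta(\kappa+4N\mathbb Z)$ that does not exceed $y$. If $x_t\in Q$ and $y_t-c(x_t,y_t)<2\delta$, raise an alarm and redraw $\kappa$.

**Lemma 4.1.** For $\nu\le1$, this is an $(8N\delta,1,1)$-quantizer.

**List quantizer (any $\nu$, with $\delta\le1$).** For $\nu>1$, the graphs have slopes and cannot be separated by constant thresholds. We instead predict a short list of possible values at each action.

Rescale the cube of $Q$ to $[0,1]^d$. The polynomials in Lemma 2.2 then have bounded coefficients. Rounding these to multiples of $\delta/D$ gives a set $\mathcal C\subset\mathcal P$ of size $O(\delta^{-D})$, such that every $f$ with $\|f\|_k\le1$ is within $2\delta$ of a member on $Q$. Put

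$$m=N(1+\log_2|\mathcal C|),\qquad n=7(m+1),\qquad L=\lceil\log_2T\rceil.$$

*Lists.* Give each $p\in\mathcal C$ the initial weight $1/|\mathcal C|$. Say that $p$ *supports* $(x,w)$ if $|p(x)-w|\le3\delta$. The list $\mathcal L_t(x)$ contains each $w\in\delta\mathbb Z$ for which the supporters of $(x,w)$ have total weight at least $1$. Let $[y]$ be the multiple of $\delta$ nearest to $y$, with ties rounded up. If $x_t\in Q$ and $[y_t]\notin\mathcal L_t(x_t)$, raise an alarm and double the weight of every supporter of $(x_t,[y_t])$.

*The map.* Let $O_t(x)$ be the union of the closed intervals of radius $3D\delta$ centered on $\mathcal L_t(x)$. If $y\in O_t(x)$, let $c_{t,Q}(x,y)$ be the left endpoint of the component containing $y$. Otherwise let $c_{t,Q}(x,y)=y$.

*The space.* Let $\phi(x)\in\mathbb R^D$ be the vector of monomials of degree at most $r$. Draw $Z_1,\dots,Z_{2^L}$ independently from $P_t(\cdot\mid Q)$. These points are never played. For $0\le i\le L$, choose $B_i\subset\{Z_1,\dots,Z_{2^i}\}$ so that $\phi(B_i)$ is a basis of maximum volume for the span of $\phi(Z_1),\dots,\phi(Z_{2^i})$. Let $G_i$ be the set of $x\in Q$ for which

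$$\phi(x)=\sum_{z\in B_i}a_z(x)\phi(z)\quad\text{with all }|a_z(x)|\le1.$$

For $w\in\prod_{z\in B_i}\mathcal L_t(z)$, define $q_{i,w}(x)=\sum_{z\in B_i}a_z(x)w_z$ on $G_i$. Let $V_{t,Q}$ be spanned by $\mathcal P|_Q$ and, for all $i$ and $w$, by

$$\mathbf 1_{Q\setminus G_i}\,\mathcal P\qquad\text{and}\qquad \mathbf 1_{G_i}(x)\,c_{t,Q}\big(x,q_{i,w}(x)\big).$$

**Lemma 4.2.** This is an $(A,M,W)$-quantizer with

$$A=6Dn\delta,\qquad M=D+(L+1)(D+n^D),\qquad W=4\big((LD+2)m+D\big).$$

The reason is that the list entries taken by $f_t$ on $B_i$ determine its quantized values on $G_i$, except at points that would raise an alarm. Thus $n^D$ candidates per basis suffice, however the graphs cross. Both lemmas are proved in Appendix C.

**Regret upper bound.** Combining these lemmas with Theorem 3.2 gives our main result, proved in Appendix D.

**Theorem 4.3.** For every compact $\mathcal X\subset[0,1]^d$, Algorithm 1, run on a finite net of $\mathcal X$, achieves

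1. $\bar R_T=\tilde O\big(N^{(D+1)/2}\,\Phi(T,N)\big)$ for every $\nu>0$, using list quantizers;
2. $\bar R_T=\tilde O\big(\Phi(T,N)\big)$ for $\nu\le1$, using shift quantizers.

**Computational cost.** For fixed $(\nu,\ell,d)$, the net, the sets $\mathcal C$ and the spanning sets of the spaces $V_{t,Q}$ have size polynomial in $T$. Each $B_i$ can be found by enumerating subsets of size at most $D$. The algorithm therefore uses polynomially many arithmetic operations, though the degree is large.

## 5 Lower bounds

**Theorem 5.1.** For every $\nu>0$:

1. $R_T^*(2,[0,1]^d)=\Omega(\sqrt T+T^{1-\nu/d})$.
2. For every $3\le N\le T$, there is a uniform grid $\mathcal X\subset[0,1]^d$ with $R_T^*(N,\mathcal X)=\Omega(\Phi(T,N))$.

**Proof sketch.** Part 1 combines two standard arguments. For part 2, the adversary plays a random constant from a ladder with spacing about $h^\nu$ and about $\min\{N,h^{-\nu}\}$ rungs. Sometimes it raises one hidden grid point by exactly one rung. Every observation stays on the ladder, so the learner faces noise comparable to the ladder's full height. Optimizing $h$ gives (2). Appendix E has the details.

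**Corollary 5.2.**

1. For fixed $N\ge2$, we have $R_T^*(N,[0,1]^d)=\tilde\Theta(\sqrt T+T^{1-\nu/d})$. The exponent $\max\{1/2,1-\nu/d\}$ persists whenever $2\le N=T^{o(1)}$.
2. For $\nu\le1$, we have $\sup_{\mathcal X}R_T^*(N,\mathcal X)=\tilde\Theta(\Phi(T,N))$ for all $2\le N\le T$.

For example, with $\nu=5/2$ and $d=5$, a fixed pool lowers the rate from $T^{3/4}$ to $\sqrt T$. For $\nu\le1$, a pool of $\tilde\Theta(T^{\nu/(2\nu+d)})$ functions is necessary and sufficient to force the unrestricted rate on some domain.

## 6 Discussions

**Approximate repetition.** Theorem 4.3 remains valid if each $f_t$ has norm at most $1$ and is merely within $T^{-1/2}$ of a pool member in the supremum norm. Indeed, every level $j<J$ in Appendix D has $\delta_j\ge T^{-1/2}$. The quantizer proofs use only that each $f_t$ is within $\delta$ of one of $N$ fixed bounded polynomials, so it suffices to take $\delta=2\delta_j$.

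**Remaining gaps.** For $\nu>1$, our bounds differ by a polynomial factor in $N$. Also, the lower bound for growing $N$ uses a grid. On the full cube, the learner can query the slopes of a bump and see values between the rungs, so the critical pool size may be larger there. We leave both questions open.

## 7 Conclusion

The unrestricted adversarial Matérn rate requires polynomially many distinct reward functions. With a fixed pool, the regret is, up to logarithmic factors, the larger of the $\sqrt T$ cost of full-information learning and the cost of noise-free search. Hiding which function was played does not change this exponent.

## Appendix A. Proofs of Lemma 2.2 and Eq. (2)

**Lemma 2.2.** The Matérn kernel is the Fourier transform of a probability density $\mu(\omega)\asymp(1+\|\omega\|)^{-2\nu-d}$. Its RKHS on $\mathcal X$ consists of the restrictions of real functions

$$f(x)=\int e^{i\omega\cdot x}F(\omega)\mu(\omega)\,d\omega,$$

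and $\|f\|_k^2$ is the minimum of $\int|F|^2\mu$ over such representations. Use a minimizing $F$ to extend $f$ to $\mathbb R^d$.

Part 1 follows from Cauchy–Schwarz and $|e^{iu}-1|^2\le4|u|^\alpha$, with $\alpha=\min\{\nu,1\}<2\nu$.

For part 2, let $h=2^{-j}$ and let $x_0$ be a corner of the cube. Replace $e^{iu}$, where $u=\omega\cdot(x-x_0)$, by its Taylor polynomial of degree $r$. The remainder is at most $2\min\{|u|^r,|u|^{r+1}\}$. Since $r<\nu\le r+1$, the resulting polynomial is well defined. By Cauchy–Schwarz, its squared error on the cube is at most

$$C\int\min\big\{(h\|\omega\|)^{2r},(h\|\omega\|)^{2r+2}\big\}\mu(\omega)\,d\omega\le C'h^{2\nu}\big(1+\log(1/h)\big).$$

For part 3, the constant function extends to a smooth compactly supported function, which has finite norm. The squared norm of the bump is at most $C\int h^{2d}|\hat\varphi(h\omega)|^2/\mu(\omega)\,d\omega\le C'h^{-2\nu}$. ∎

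**Eq. (2).** Write $\psi(h)=\min\{1,Nh^\nu\}\sqrt{Th^{-d}}$ and $N_*=T^{\nu/(2\nu+d)}$. The right side of (2) is at most $\max_h\min\{Th^\nu,\sqrt{Th^{-d}}\}=T^{\frac{\nu+d}{2\nu+d}}$. If $N\ge N_*$, this value is attained at $h=T^{-1/(2\nu+d)}$, and both terms of (1) equal it.

If $N\le N_*$, put $h_1=N^{-1/\nu}$ and $h_2=(N^2/T)^{1/d}\le h_1$. Then $\psi(h)\le Th^\nu$ exactly when $h\ge h_2$. As $h$ decreases, $\psi$ increases until $h_1$, and it is monotone on $[h_2,h_1]$. The maximum is therefore $\max\{\psi(h_1),\psi(h_2)\}$, which is (1). ∎

## Appendix B. Proof of Theorem 3.2

Let $\mathbb E_t$ denote expectation over $x_t$, given the past, $f_t$, and the quantizers' outputs in round $t$. Write $P_t[v]=\sum_zP_t(z)v(z)$.

**Second moment.** Cauchy–Schwarz over the $J+1$ terms of (4), together with (Q1) and (3), gives $\mathbb E_t\hat f_t(z)^2\le s_t(z)$.

We have $\operatorname{rank}\Pi_0\le M$ and $\operatorname{rank}\Delta_j\le2^{(j+1)d}(J+1)M$. Also, $\sum_{z\in Q}P_t(z)\Pi_J(z,z)\le(J+1)M$ for every cell $Q$ of level $J$. Hence, by (3) and Jensen's inequality,

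$$P_t[s_t]\le S,\qquad P_t[b_t]\le4\eta S+\delta_J\sqrt{(J+1)M}.\tag{6}$$

**Bias.** Let $\tilde c_j(x)=c_{t,Q_j(x)}(x,f_t(x))$. By (3) and telescoping,

$$\bar f_t:=\mathbb E_t\hat f_t=\Pi_Jf_t-\sum_{j<J}\Delta_j\tilde c_j.$$

Since constants belong to $U_0$, we obtain

$$P_t[\bar f_t]=P_t[f_t].\tag{7}$$

The kernel $\Delta_j(z,\cdot)$ is supported on $Q=Q_j(z)$ and is orthogonal to $V_{t,Q}$. Therefore

$$|(\Delta_j\tilde c_j)(z)|\le\sqrt{\Delta_j(z,z)}\,\rho_{t,Q}\le\eta A_j^2\Delta_j(z,z)+\frac{\rho_{t,Q}^2}{4\eta A_j^2}.$$

Similarly, $\Pi_J$ acts cell by cell and reproduces polynomials. Lemma 2.2 thus gives

$$|f_t(z)-(\Pi_Jf_t)(z)|\le\delta_J+\delta_J\sqrt{P_t(Q_J(z))\,\Pi_J(z,z)}.$$

Put $\xi_t(z)=\sum_{j<J}\rho_{t,Q_j(z)}^2/(4\eta A_j^2)$. The last two bounds and (5) imply

$$\bar f_t(z)+b_t(z)\ge f_t(z)+3\eta s_t(z)-\delta_J-\xi_t(z).\tag{8}$$

**Optimism after clipping.** We claim that, for every $z$,

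$$\mathbb E_tu_t(z)\ge f_t(z)-\delta_J-\xi_t(z).\tag{9}$$

We omit the argument $z$ and use $(a-c)_+\le a^2/(4c)$ for $c>0$.

If $b_t\le1/(2\eta)$, then

$$u_t\ge\hat f_t+b_t-\Big(\hat f_t-\frac1{2\eta}\Big)_+\ge\hat f_t+b_t-\frac\eta2\hat f_t^2,$$

and (9) follows from (8).

If $b_t>1/(2\eta)$, then

$$u_t\ge\min\Big\{\hat f_t+b_t,\frac1{4\eta}\Big\}\ge\frac1{4\eta}-\Big(-\hat f_t-\frac{b_t}2\Big)_+\ge\frac1{4\eta}-\frac{\hat f_t^2}{2b_t}.$$

Since $b_t\ge4\eta s_t$ and $\eta\le1/8$, this gives $\mathbb E_tu_t\ge1/(8\eta)\ge1\ge f_t$. This proves (9).

**Summation.** Since $\eta u_t\le1$, the standard exponential-weights inequality [19, proof of Theorem 11.1] gives, for every $x\in\mathcal X$,

$$\sum_tu_t(x)\le\frac{\log|\mathcal X|}\eta+\sum_tP_t[u_t+\eta u_t^2].$$

We have $u_t\le\hat f_t+b_t$ and $|u_t|\le|\hat f_t|+\min\{b_t,1/\eta\}$. The latter implies $\eta u_t^2\le2\eta\hat f_t^2+2b_t$. By (6) and (7),

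$$\mathbb E_tP_t[u_t+\eta u_t^2]\le P_t[f_t]+14\eta S+3\delta_J\sqrt{(J+1)M}.$$

By (Q3), $\mathbb E\sum_t\xi_t(x)\le JW/(4\eta)$. Together with (9) and $\mathbb E_tf_t(x_t)=P_t[f_t]$, this yields

$$\bar R_T\le\frac H\eta+14\eta ST+4T\delta_J\sqrt{(J+1)M}.$$

If $\eta=\sqrt{H/(TS)}$, the theorem follows. Otherwise $16\sqrt{TSH}>2TS\ge2T$, and the bound is trivial. ∎

## Appendix C. Proofs of Lemmas 4.1 and 4.2

**Lemma 4.1.** Conditions (Q1) and (Q2) are immediate, with $A=8N\delta$. Divide $\mathbb R$ into bins $[2\delta l,2\delta(l+1))$, $l\in\mathbb Z$. An observation in $Q$ raises an alarm exactly when its bin has $l\equiv\kappa\pmod{4N}$.

By Lemma 2.2, the values of each $g_i$ on $Q$ lie in two consecutive bins. So at most $2N$ of the $4N$ residues can ever cause an alarm. Each draw avoids all of them with probability at least $1/2$, and is then kept forever. The expected number of alarms is therefore at most $1$.

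The function $x\mapsto c(x,f_t(x))$ is constant on $Q$ unless the upper of the two bins of $f_t$ has residue $\kappa$. In that case it equals a constant plus $A$ times the indicator of the points that would raise an alarm. In both cases, $\rho_{t,Q}^2$ is at most $A^2$ times the conditional probability of an alarm in round $t$. Summing over $t$ proves (Q3). ∎

**Lemma 4.2.**

*Step 1: alarms and list sizes.* For each pool member $g$, fix $p_g\in\mathcal C$ within $2\delta$ of $g$ on $Q$. It supports $(x,[g(x)])$ for every $x\in Q$. An alarm with $f_t=g$ doubles the weight of $p_g$, and can occur only while that weight is below $1$. Hence there are at most $m$ alarms.

Each alarm adds less than $1$ to the total weight, which therefore stays at most $m+1$. A polynomial supports at most seven multiples of $\delta$ at any $x$, so $|\mathcal L_t(x)|\le n$. Thus every component of $O_t(x)$ has length at most $A$, and

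$$0\le y-c_{t,Q}(x,y)\le A\qquad\text{for all }y\in\mathbb R.\tag{10}$$

This proves (Q1). Counting the spanning functions proves (Q2).

*Step 2: coverage by the bases.* Condition on the past and on $f=f_t$, and put $\pi=P_t(\cdot\mid Q)$. We claim that

$$\mathbb E\,\pi(Q\setminus G_i)\le D2^{-i}.\tag{11}$$

Associate with a sample the pair consisting of the rank of its feature vectors and the maximum volume of a basis among them. Add an independent point $Z\sim\pi$ to $Z_1,\dots,Z_{2^i}$. If $Z\notin G_i$, then either the rank increases, or some $|a_z(Z)|$ exceeds $1$ and exchanging $z$ for $Z$ increases the volume. Thus deleting $Z$ from the enlarged sample changes the pair.

At most $D$ indices of the enlarged sample have this property, because deleting an index outside one fixed optimal basis changes nothing. Exchangeability gives $\Pr(Z\notin G_i)\le D/(2^i+1)$, which proves (11).

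*Step 3: reconstruction.* Write $c=c_{t,Q}$, and let

$$E=\{x\in Q:[f(x)]\notin\mathcal L_t(x)\},\qquad\beta=\pi(E).$$

Let $p\in\mathcal P$ be within $\delta$ of $f$ on $Q$. By (10), $|c(x,f(x))-p(x)|\le2A$ throughout $Q$.

Suppose that $B_i\cap E=\emptyset$. Then $w_z=[f(z)]$ is an admissible choice of list entries, and $|w_z-p(z)|\le\frac32\delta$. On $G_i$ we have $p(x)=\sum_za_z(x)p(z)$. So $q=q_{i,w}$ satisfies $|q-p|\le\frac32D\delta$ there, and hence

$$|q(x)-f(x)|\le3D\delta,\qquad|q(x)-[f(x)]|\le3D\delta\qquad(x\in G_i).$$

If $x\in G_i\setminus E$, then $q(x)$ and $f(x)$ both lie in the interval centered at the list entry $[f(x)]$. Therefore $c(x,q(x))=c(x,f(x))$. If $x\in G_i\cap E$, these two values differ by at most $A+3D\delta\le2A$, by (10).

It follows that $v=\mathbf 1_{G_i}c(\cdot,q(\cdot))+\mathbf 1_{Q\setminus G_i}p$, which lies in $V_{t,Q}$, satisfies

$$\mathbb E_{x\sim\pi}\big(c(x,f(x))-v(x)\big)^2\le4A^2\big(\beta+\pi(Q\setminus G_i)\big).\tag{12}$$

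*Step 4: choice of a basis.* If $Z_1\in E$, use $v=p$. Otherwise use (12) with the largest $i\le L$ for which $Z_1,\dots,Z_{2^i}$ all avoid $E$. Let $F_i$ be the event that one of $Z_{2^i+1},\dots,Z_{2^{i+1}}$ lies in $E$. Then

$$\frac{\rho_{t,Q}^2}{4A^2P_t(Q)}\le\mathbf 1\{Z_1\in E\}+\beta+\sum_{i<L}\mathbf 1_{F_i}\,\pi(Q\setminus G_i)+\pi(Q\setminus G_L).$$

The event $F_i$ is independent of $G_i$ and has probability at most $2^i\beta$. By (11), the right side has expectation at most $(LD+2)\beta+D/T$.

Finally, $P_t(Q)\beta$ is the conditional probability of an alarm in round $t$. Summing over $t$ and using Step 1 gives $\mathbb E\sum_t\rho_{t,Q}^2\le4A^2((LD+2)m+D)$. ∎

## Appendix D. Proof of Theorem 4.3

By Lemma 2.2, $\mathcal X$ has a subset of size $T^{O(1)}$ such that moving any action to its nearest point in the subset changes every reward by at most $1/T$. Restricting to this subset adds at most $1$ to the regret. We may therefore assume $2\le|\mathcal X|\le T^{O(1)}$.

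Let $J$ be the smallest nonnegative integer with $T2^{-J\nu}\le\Phi$. Since $\Phi\ge\sqrt T$, we have $J=O(\log T)$, and $T\delta_J=\tilde O(\Phi)$. For $j<J$ we have $T2^{-j\nu}>\Phi$, so (2) forces

$$\min\{1,N2^{-j\nu}\}\sqrt{T2^{jd}}\le\Phi.$$

At each level $j<J$, use the quantizer of Lemma 4.1 or 4.2. If $\delta_j>1$, or if its parameter $A$ exceeds $1$, use the trivial quantizer instead. In all cases $A_j=\tilde O(\min\{1,N2^{-j\nu}\})$. Consequently $TS=\tilde O(M\Phi^2)$, where $M$ and $W$ now denote their maxima over the levels. Theorem 3.2 gives

$$\bar R_T=\tilde O\big(\sqrt{M(1+W)}\,\Phi\big).$$

Shift quantizers have $M=1$ and $W\le1$. List quantizers have $m,n=O(N\log T)$, so $M=\tilde O(N^D)$ and $W=\tilde O(N)$. ∎

## Appendix E. Proof of Theorem 5.1

**Part 1.** Let $h=1/\lceil(2T)^{1/d}\rceil$, and split the cube into $h^{-d}\ge2T$ subcubes. Choose the center $\theta$ of one of them uniformly, and play $C_0^{-1}h^\nu\varphi((\cdot-\theta)/h)$ in every round. Until it hits the support of this bump, the learner behaves as it would against the zero function. It therefore never hits the support with probability at least $1/2$. Some $\theta$ thus gives regret at least $Th^\nu/(2C_0)=\Omega(T^{1-\nu/d})$.

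Next, use two disjoint bumps to build $g$ with $\|g\|_k\le1$ that takes both values $\pm c$, for a constant $c>0$. Play $f_t=\sigma_tg$, with independent uniform signs $\sigma_t$. Averaged over the signs, the learner earns zero, while the best fixed action earns at least $c\,\mathbb E|\sum_t\sigma_t|=\Omega(\sqrt T)$. Some deterministic sign sequence therefore gives this regret.

**Part 2.** Let $h$ attain the maximum in (2), and let $\mathcal X=(h\mathbb Z)^d\cap[0,1]^d$. Its size $K$ is at least $\max\{2,h^{-d}\}$. Set

$$n=\max\big\{2,\lfloor\min\{N/2,h^{-\nu}\}\rfloor\big\},\qquad a=\frac{h^\nu}{3C_0},\qquad\varepsilon=\frac14\min\big\{1,n\sqrt{K/T}\big\}.$$

For $\theta\in\mathcal X$, environment $\theta$ acts independently across rounds. It draws $I_t$ uniformly from $\{1,\dots,n\}$. It then draws $\zeta_t\in\{0,1\}$ with $\Pr(\zeta_t=1\mid I_t=i)=\varepsilon\min\{i,n-i\}/n$, and plays

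$$f_t(x)=a\big(I_t+\zeta_t\mathbf 1\{x=\theta\}\big).$$

The pool has $2n-1\le N$ members. On $\mathcal X$, the indicator equals $\varphi((x-\theta)/h)$. Since $n\le2h^{-\nu}$, Lemma 2.2 gives $\|f_t\|_k\le aC_0(n+h^{-\nu})\le1$.

Let environment $0$ play $aI_t$. Environments $0$ and $\theta$ give the same observation law at every $x\ne\theta$. At $\theta$, both laws are supported on $\{a,\dots,na\}$, and their probabilities differ by a relative amount of at most $\varepsilon/n$. Bounding KL by $\chi^2$, the divergence from the first law to the second is at most $2\varepsilon^2/n^2$.

Let $T_\theta$ count the plays of $\theta$. The chain rule for KL, Pinsker's inequality and Jensen's inequality give

$$\frac1K\sum_\theta\mathbb E_\theta T_\theta\le\frac TK+T\sqrt{\frac{\varepsilon^2}{n^2}\cdot\frac1K\sum_\theta\mathbb E_0T_\theta}\le\frac T2+\frac T4.$$

In environment $\theta$, the mean reward at $\theta$ exceeds that of every other action by $a\varepsilon\lfloor n^2/4\rfloor/n^2\ge a\varepsilon/5$. Some $\theta$ therefore has

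$$\bar R_T\ge\frac{a\varepsilon T}{20}=\Omega\Big(\min\big\{Th^\nu,\ nh^\nu\sqrt{KT}\big\}\Big).$$

Since $nh^\nu\ge\frac14\min\{1,Nh^\nu\}$ and $K\ge h^{-d}$, this is $\Omega(\Phi(T,N))$ by (2). ∎
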